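\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\FF}{\mathbb{F}}

\title[Inequalities in Five Subgroups and Direct Powers]{On Inequalities in Five Subgroups and Direct Powers of a Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Groups of order $pq$ are known to satisfy the first ten linear rank inequalities of Dougherty, Freiling and Zeger. We ask which of the ten still hold in all direct powers of a finite group. For two of them, this happens exactly when all the powers satisfy the Ingleton inequality. Each of the other eight is violated, by an arbitrarily large factor, in powers of every non-nilpotent finite group. We also prove the Ingleton inequality for a class of metabelian groups containing all powers of all groups of order $pq$ or $p^2q$ other than $A_4$. Hence, for a non-abelian group of such an order other than $A_4$, exactly two of the ten inequalities hold in all powers.
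\end{abstract}

\maketitle

%
%
\section{Introduction}

Given subgroups $G_1,G_2,\ldots$ of a finite group $G$ and a set $\Ac$ of indices, put $G_\Ac=\bigcap_{i\in\Ac}G_i$, so that for instance $G_{12}=G_1\cap G_2$. If $X$ is a uniformly chosen element of $G$, the cosets $X_i=XG_i$ are random variables with joint entropies
\[
H(X_\Ac)=\log |G:G_\Ac|,
\]
see \cite{CY}. A linear inequality between entropies thereby becomes an inequality between products of orders of subgroups. For example,
\[
I(X_1;X_2|X_3)=\log\frac{|G_3||G_{123}|}{|G_{13}||G_{23}|}.
\]
We say that $G$ {\em satisfies} an inequality if it holds for every choice of subgroups of $G$, and that $G$ {\em violates} it otherwise. The inequalities of interest here are {\em linear rank inequalities}, those valid for dimensions of sums of subspaces. A group violating one of them produces entropies which no linear code can produce.

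For four subgroups, the basic example is the Ingleton inequality \cite{Ingleton},
\begin{equation}\label{eq:ing}
|G_{12}||G_{13}||G_{14}||G_{23}||G_{24}| \leq |G_1||G_2||G_{34}||G_{123}||G_{124}|.
\end{equation}
Its smallest violator is $S_5$ \cite{MH}. It is satisfied by abelian groups, by $p$-groups of class less than $p$ \cite{Paajanen} and by metacyclic groups, but not by all supersoluble groups \cite{Craven}. Boston and Nan \cite{BN} found that $A_4\times A_4$ violates it, although $A_4$ does not.

For five variables, Dougherty, Freiling and Zeger \cite{DFZ} found 24 further linear rank inequalities. Markin, Thomas and Oggier \cite{MTO} studied the first ten, which we call the {\em DFZ inequalities} (D1)--(D10). They proved that groups of order $pq$ satisfy all ten, obtained partial results for order $p^2q$, and showed that the smallest violator is $S_4$. Here and below, $p$ and $q$ are distinct primes.

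This paper looks at the direct powers of these groups. A linear code over $\FF_p$ is built from subgroups of $C_p^k$, not of $C_p$. Likewise, what an alphabet $G$ can achieve at arbitrary block length is governed by the subgroups of $G^k$. Let us say that $G$ satisfies an inequality {\em stably} if $G^k$ satisfies it for every $k\geq1$. We ask:
\begin{quote}
\em Which of the ten DFZ inequalities does a group of order $pq$ or $p^2q$ satisfy stably?
\end{quote}
The ten are all derived from the same common information, so one might expect the same answer for each. In fact they split as two against eight.

In Section \ref{sec:ten}, we show that a finite group satisfies (D2) stably if and only if it satisfies the Ingleton inequality stably, and likewise for (D8).

In Section \ref{sec:pos}, we prove the Ingleton inequality for $V\rtimes T$ whenever $V$ and $T$ are abelian of coprime orders and, for each prime $q$, the group $T$ induces at most $q$ automorphisms on each composition factor of $V$ of $q$-power order (Proposition \ref{prop:ing}). This covers all powers of the groups of order $pq$ or $p^2q$ other than $A_4$, and all powers of groups with cyclic Sylow subgroups. The closest earlier result is Craven's theorem on metacyclic groups. As far as we know, no non-nilpotent group was previously known to satisfy (\ref{eq:ing}) stably.

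In Section \ref{sec:viol}, we prove that every non-nilpotent finite group has powers violating each of the other eight inequalities by an arbitrarily large factor (Proposition \ref{prop:eight}). It was known that a non-nilpotent group has entropy vectors which no abelian group reproduces exactly \cite{TMO}. That obstruction already appears for two subgroups, and gives no violation of a rank inequality. The question above is answered in Proposition \ref{prop:main}. In particular, no power of $S_3$ violates the Ingleton inequality, while $S_3^{16}$ violates (D1).

%
%
\section{The Ten Inequalities and Direct Products}
\label{sec:ten}

Writing $i$ for $X_i$, and numbering as in \cite{DFZ}, the DFZ inequalities are
\begin{align*}
I(1;2)&\leq I(1;2|3)+I(1;2|4)+I(3;4|5)+I(1;5),\tag{D1}\\
I(1;2)&\leq I(1;2|3)+I(1;3|4)+I(1;4|5)+I(2;5),\tag{D2}\\
I(1;2)&\leq I(1;3)+I(1;2|4)+I(2;5|3)+I(1;4|35),\tag{D3}\\
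I(1;2)&\leq I(1;3)+I(1;2|45)+I(2;4|3)+I(1;5|34),\tag{D4}\\
I(1;2)&\leq I(1;3)+I(2;4|3)+I(1;5|4)+I(1;2|35)+I(2;3|45),\tag{D5}\\
I(1;2)&\leq I(1;3)+I(2;4|5)+I(4;5|3)+I(1;2|34)+I(1;3|45),\tag{D6}\\
I(1;2)&\leq I(2;4)+I(1;3|4)+I(1;5|3)+I(2;4|35)+I(1;2|45),\tag{D7}\\
2I(1;2)&\leq I(3;4)+I(34;5)+I(1;2|3)+I(1;2|4)+I(1;2|5),\tag{D8}\\
2I(1;2)&\leq I(1;3)+I(4;5)+I(1;2|4)+I(1;2|5)+I(2;45|3),\tag{D9}\\
2I(1;2)&\leq I(3;4)+I(1;5)+I(1;2|3)+I(1;2|4)\tag{D10}\\
&\qquad+I(2;4|5)+I(1;3|45).
\end{align*}
After expanding and cancelling, each takes the form $\prod|G_\Ac|\leq\prod|G_\Ac|$, with the following index sets on the two sides.
\[
\begin{array}{l|l|l}
 & \text{left} & \text{right}\\ \hline
\text{(D1)} & 12,13,14,23,24,35,45 & 2,3,4,15,123,124,345\\
\text{(D2)} & 12,13,14,15,23,34,45 & 1,3,4,25,123,134,145\\
\text{(D3)} & 12,14,23,24,135,345 & 2,4,13,124,235,1345\\
\text{(D4)} & 12,23,134,145,245,345 & 2,13,45,234,1245,1345\\
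\text{(D5)} & 12,14,23,34,135,235,245,345 & 2,4,13,35,145,234,1235,2345\\
\text{(D6)} & 12,25,35,134,145,234 & 2,5,13,245,1234,1345\\
\text{(D7)} & 12,13,14,34,145,235,245,345 & 1,3,24,45,134,135,1245,2345\\
\text{(D8)} & 12,12,13,14,15,23,24,25 & 1,1,2,2,123,124,125,345\\
\text{(D9)} & 12,12,14,15,23,24,25,345 & 1,2,2,13,45,124,125,2345\\
\text{(D10)} & 12,12,13,14,23,24,25,145,345 & 1,2,2,15,34,123,124,245,1345
\end{array}
\]
The {\em ratio} of a tuple of subgroups is the left side divided by the right side, so a violation is a tuple with ratio greater than $1$. Both sides have the same number of factors, so taking preimages under a surjective homomorphism preserves ratios. Hence every ratio attained in a section of $G$ (a quotient of a subgroup) is attained in $G$. Abelian groups satisfy all ten inequalities \cite{MTO}.

For $H\leq G$, let $\Delta H=\{(h,h):h\in H\}\leq G\times G$. Then
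\[
|\Delta H\cap(H'\times H'')|=|H\cap H'\cap H''|.
\]

\begin{prop}\label{prop:two}
For a finite group $G$, the following are equivalent:
\begin{enumerate}
\item $G$ satisfies the Ingleton inequality stably;
\item $G$ satisfies {\rm (D2)} stably;
\item $G$ satisfies {\rm (D8)} stably.
\end{enumerate}
\end{prop}

\begin{proof}
With $G_5=G_4$, inequality (D2) becomes (\ref{eq:ing}) for $(G_1,G_3,G_2,G_4)$. With $G_5=G$, inequality (D8) becomes (\ref{eq:ing}).

Conversely, inequality (\ref{eq:ing}) for the subgroups $(G_1\times G_1,\,G_3\times G_4,\,G_2\times G_5,\,\Delta G)$ of $G\times G$ reads
\begin{multline*}
|G_{13}||G_{14}|\cdot|G_{12}||G_{15}|\cdot|G_1|\cdot|G_{23}||G_{45}|\cdot|G_{34}|\\
\leq |G_1|^2\cdot|G_3||G_4|\cdot|G_{25}|\cdot|G_{123}||G_{145}|\cdot|G_{134}|,
\end{multline*}
which is (D2). For $(G_1\times G_1,\,G_2\times G_2,\,G_3\times G_4,\,\Delta G_5)$ it reads
\begin{multline*}
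|G_{12}|^2\cdot|G_{13}||G_{14}|\cdot|G_{15}|\cdot|G_{23}||G_{24}|\cdot|G_{25}|\\
\leq |G_1|^2\cdot|G_2|^2\cdot|G_{345}|\cdot|G_{123}||G_{124}|\cdot|G_{125}|,
\end{multline*}
which is (D8). Now apply these observations to every power of $G$.
\end{proof}

%
%
\section{Powers of Groups of Order $pq$ and $p^2q$}
\label{sec:pos}

We treat the two orders together, inside a larger class.

\begin{defn}
Let $\Sc$ be the class of finite groups $V\rtimes T$ such that $V$ and $T$ are abelian of coprime orders, and $|T:C_T(X)|\leq q$ whenever $X$ is a composition factor of the $T$-module $V$ whose order is a power of the prime $q$.
\end{defn}

\begin{lem}\label{lem:class}
If $G\in\Sc$, then $G^k\in\Sc$ for all $k$. The class $\Sc$ contains every group of order $pq$ or $p^2q$ other than $A_4$, and every group whose Sylow subgroups are cyclic.
\end{lem}

\begin{proof}
The group $T^k$ acts on each composition factor of $V^k$ through a single coordinate, which gives the first statement.

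A group with cyclic Sylow subgroups, such as one of order $pq$, is $V\rtimes T$ with $V$ and $T$ cyclic of coprime orders \cite[10.1.10]{Robinson}. A composition factor of prime order $q$ has only $q-1$ automorphisms, so this group lies in $\Sc$.

A group of order $p^2q$ has a normal Sylow subgroup, so it is $V\rtimes T$ with $V$ and $T$ abelian Sylow subgroups. Only a composition factor of order $p^2$ needs attention. In that case $T$ has order $q$ and acts irreducibly on $\FF_p^2$, so $q$ divides $p^2-1$. Hence $q\leq p$, unless $(p,q)=(2,3)$ and the group is $A_4$.
\end{proof}

Fix $G=V\rtimes T\in\Sc$. We write $V$ additively, with $(v,t)(v',t')=(v+tv',tt')$. Let $H\leq G$ have intersection $W$ with $V$ and image $S$ in $T$. Call $v\in V$ a {\em base point} of $H$ if
\[
H=\{(w+(1-t)v,\,t):w\in W,\ t\in S\}.
\]
In that case every element of $v+W$ is a base point of $H$.

\begin{lem}\label{lem:base}
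Every subgroup $H$ has a base point. If $v$ is one and $H'\leq H$, then $H'$ has a base point in $v+W$.
\end{lem}

\begin{proof}
For $t$ in the image of $H'$, choose $(u,t)\in H'$. The map $t\mapsto u-(1-t)v$ is a well-defined $1$-cocycle with values in $W/(H'\cap V)$. By coprimality it has the form $t\mapsto(1-t)w$ for some $w\in W$, and $v+w$ is a base point of $H'$. The first statement follows because $0$ is a base point of $G$.
\end{proof}

Now fix subgroups $G_1,\ldots,G_4$. Let $W_\Ac=G_\Ac\cap V$, and let $S_\Ac$ be the image of $G_\Ac$ in $T$, so that $|G_\Ac|=|W_\Ac||S_\Ac|$. We have $W_\Ac=\bigcap_{i\in\Ac}W_i$, but $S_\Ac$ can be smaller than $\bigcap_{i\in\Ac}S_i$. Our task is to show that this loss is covered by the slack in the Ingleton inequality for the $W_i$.

Throughout this section, $j$ ranges over $\{3,4\}$. By Lemma \ref{lem:base}, we can choose a common base point $v_j$ of $G_j$ and $G_{2j}$, and a base point $v_j+\gamma_j$ of $G_{1j}$ with $\gamma_j\in W_j$. Put $\phi=v_3-v_4$ and
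\[
K=\{(x_3,x_4,f)\in T^3:\ x_j\in S_{1j},\ x_j^{-1}f\in S_{2j},\ x_3^{-1}x_4\in S_{12}\}.
\]
This group is isomorphic to the kernel of the homomorphism
\[
S_{12}\times S_{13}\times S_{14}\times S_{23}\times S_{24}\to S_1\times S_2,\qquad
t\mapsto(t_{12}t_{13}t_{14}^{-1},\ t_{12}t_{24}t_{23}^{-1}),
\]
whence
\begin{equation}\label{eq:Klow}
|K|\geq\frac{|S_{12}||S_{13}||S_{14}||S_{23}||S_{24}|}{|S_1||S_2|}.
\end{equation}
Let $F\leq S_3\cap S_4$ be the group of last coordinates of elements of $K$. For $f\in F$, put
\[
Z(f)=W_1+fW_2,\qquad Z_j(f)=W_{1j}+fW_{2j}\subseteq Z(f)\cap W_j.
\]
If $(x_3,x_4,f)\in K$, then $x_j$ preserves $W_1$ and $W_{1j}$, while $x_j^{-1}f$ preserves $W_2$ and $W_{2j}$. Therefore
\begin{equation}\label{eq:twist}
Z(f)=x_jZ(1),\qquad Z_j(f)=x_jZ_j(1).
\end{equation}

\begin{lem}\label{lem:hol}
Let $(x_3,x_4,f)\in K$.
\begin{enumerate}
\item[(a)] We have $(1-f)\phi+(1-x_3)\gamma_3-(1-x_4)\gamma_4\in Z(f)$.
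\item[(b)] If $(1-f)\phi\in W_3+W_4$, then $f\in S_{34}$.
\item[(c)] If $f=1$ and $(1-x_j)\gamma_j\in Z_j(1)$, then $x_j\in S_{12j}$.
\end{enumerate}
\end{lem}

\begin{proof}
The elements
\[
g_{1j}=\big((1-x_j)(v_j+\gamma_j),\,x_j\big)\in G_{1j},\qquad
g_{2j}=\big((1-x_j^{-1}f)v_j,\,x_j^{-1}f\big)\in G_{2j}
\]
have product $g_{1j}g_{2j}=\big((1-f)v_j+(1-x_j)\gamma_j,\,f\big)$.

(a) Choose $g_{12}\in G_{12}$ with image $x_3^{-1}x_4$. Then $w_1=g_{14}^{-1}g_{13}g_{12}$ lies in $W_1$, the element $w_2=g_{12}^{-1}g_{23}g_{24}^{-1}$ lies in $W_2$, and $g_{13}g_{23}=g_{14}w_1w_2g_{24}$. So the first coordinates of $g_{13}g_{23}$ and $g_{14}g_{24}$ differ by $x_4(w_1+w_2)$, which lies in $Z(f)$ by (\ref{eq:twist}).

(b) The cosets $(1-f)v_3+W_3$ and $(1-f)v_4+W_4$ share an element $u$, and $(u,f)\in G_{34}$.

(c) Here $g_{1j}g_{2j}=w_{1j}w_{2j}$ for some $w_{1j}\in W_{1j}$ and $w_{2j}\in W_{2j}$. The element $w_{1j}^{-1}g_{1j}=w_{2j}g_{2j}^{-1}$ lies in $G_{12j}$ and has image $x_j$.
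\end{proof}

\begin{prop}\label{prop:ing}
Every group in $\Sc$ satisfies the Ingleton inequality.
\end{prop}

\begin{proof}
Put
\[
\rho=\frac{|Z(1)||W_{34}|}{|Z_3(1)||Z_4(1)|}
=\frac{|W_1||W_2||W_{34}||W_{123}||W_{124}|}{|W_{12}||W_{13}||W_{14}||W_{23}||W_{24}|}.
\]
In view of (\ref{eq:Klow}), it suffices to prove that
\begin{equation}\label{eq:goal}
|K|\leq\rho\,|S_{34}||S_{123}||S_{124}|.
\end{equation}
We factor $\rho$ along a filtration of $V$, and compare the factors with the indices in a chain of subgroups of $K$.

\medskip
{\bf Factoring $\rho$.}
Since $|F|$ is prime to $|V|$, the $F$-module $V$ is the direct sum of its homogeneous components, one for each isomorphism type of composition factor. The components are $T$-invariant because $T$ is abelian. Every $F$-submodule, in particular $W_3$, $W_4$ and $W_{34}$, is the sum of its intersections with them.

Let $V_1,\ldots,V_m$ be the components in which the projection of $\phi$ does not lie in $W_3+W_4$, and let $V_{m+1}$ be the sum of all the others. Write $\phi_k$ for the projection of $\phi$ to $V_k$.

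For $k\leq m$, the group $V_k$ is a $q_k$-group for some prime $q_k$. By coprimality, an element of $F$ acting trivially on the composition factor of $V_k$ acts trivially on $V_k$. This composition factor is a section of a $T$-composition factor of $V$. So the definition of $\Sc$ and Schur's lemma give the following.
\begin{itemize}
\item[$(*)$] For $k\leq m$, we have $|F:C_F(V_k)|\leq q_k$, and $1-f$ is invertible on $V_k$ for every $f\in F\setminus C_F(V_k)$.
\end{itemize}

Put $B_k=V_k\oplus\cdots\oplus V_{m+1}$ and $B_{m+2}=0$. For a subgroup $Y\leq V$ and $1\leq k\leq m+1$, put
\[
Y^{[k]}=(Y+B_{k+1})\cap V_k.
\]
Then $|Y|=\prod_k|Y^{[k]}|$, and $(tY)^{[k]}=tY^{[k]}$ for $t\in T$. If $Y$ is an $F$-submodule, then $Y^{[k]}=Y\cap V_k$. By (\ref{eq:twist}), the number
\[
\rho_k=\frac{|Z(f)^{[k]}|\,|W_{34}^{[k]}|}{|Z_3(f)^{[k]}|\,|Z_4(f)^{[k]}|}
\]
does not depend on $f\in F$, and $\rho=\rho_1\cdots\rho_{m+1}$. We may therefore use a different $f$ for each $k$.

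\medskip
{\bf A chain of subgroups of $K$.}
Elements of $K$ are written $\kappa=(x_3,x_4,f)$. Define
\begin{align*}
K_k&=\{\kappa\in K:\ (1-f)V\subseteq B_k,\ (1-x_j)\gamma_j\in Z_j(1)+B_k\} &&(1\leq k\leq m+1),\\
L_k&=\{\kappa\in K_k:\ (1-f)V\subseteq B_{k+1}\} &&(1\leq k\leq m),\\
L_{m+1}&=\{\kappa\in K_{m+1}:\ f=1\},\\
K_{m+2}&=\{\kappa\in K:\ f=1,\ (1-x_j)\gamma_j\in Z_j(1)\},
\end{align*}
where the conditions involving $j$ are imposed for both values.

Note that $Z(f)+B_k$ and $Z_j(f)+B_k$ depend only on the action of $f$ on $V/B_k$. If that action is trivial, (\ref{eq:twist}) shows that $x_j$ acts on $V/(Z_j(1)+B_k)$, and the condition on $x_j$ says that it fixes the class of $\gamma_j$. So these sets are subgroups, and
\[
K=K_1\geq L_1\geq K_2\geq\cdots\geq K_{m+1}\geq L_{m+1}\geq K_{m+2}.
\]

\begin{claim}\label{claim}
Let $1\leq k\leq m+1$, and let $\kappa_0\in K_k$ have last coordinate $f_0$. Let $\bar Z$ be the image of $Z(f_0)^{[k]}$ in $V_k/(W_3^{[k]}+W_4^{[k]})$. Then $\bar Z$ contains the image of $(1-f_0)\phi_k$, and
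\[
|L_k:K_{k+1}|\leq\rho_k/|\bar Z|.
\]
\end{claim}

To prove the claim, let $\kappa\in\kappa_0L_k$. Its last coordinate $f$ acts on $V/B_{k+1}$ as $f_0$ does. The vector $(1-x_j)\gamma_j$ lies in $W_j$ and in $Z_j(1)+B_k=Z_j(f_0)+B_k$. Since $Z_j(f_0)\subseteq W_j$ and $W_j$ is an $F$-submodule, there is $\xi_j\in W_j^{[k]}$ with
\[
(1-x_j)\gamma_j\equiv\xi_j\pmod{Z_j(f_0)+B_{k+1}},
\]
and $\xi_j$ is unique modulo $Z_j(f_0)^{[k]}$. Also $(1-f)\phi\equiv(1-f_0)\phi_k$ modulo $B_{k+1}$. Lemma \ref{lem:hol}(a) now gives
\begin{equation}\label{eq:fibre}
(1-f_0)\phi_k+\xi_3-\xi_4\in Z(f_0)^{[k]}.
\end{equation}
This proves the first assertion.

By (\ref{eq:fibre}), as $\kappa$ ranges over $\kappa_0L_k$, the class of $(\xi_3,\xi_4)$ stays in one fibre of the homomorphism
\[
\frac{W_3^{[k]}}{Z_3(f_0)^{[k]}}\times\frac{W_4^{[k]}}{Z_4(f_0)^{[k]}}\longrightarrow \frac{V_k}{Z(f_0)^{[k]}},\qquad(\xi_3,\xi_4)\mapsto\xi_3-\xi_4.
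\]
Its image has order $|W_3^{[k]}+W_4^{[k]}|\,|\bar Z|/|Z(f_0)^{[k]}|$, so the fibre has $\rho_k/|\bar Z|$ elements. If $\kappa$ and $\kappa'=(x_3',x_4',f')$ give the same class, then
\[
(x_j-x_j')\gamma_j\in Z_j(f_0)+B_{k+1}=Z_j(f)+B_{k+1}=x_j\big(Z_j(1)+B_{k+1}\big),
\]
so that $\kappa^{-1}\kappa'\in K_{k+1}$. The claim follows.

\medskip
{\bf Comparing the two.}
Let $k\leq m$. We show that $|K_k:K_{k+1}|\leq\rho_k$. If $K_k=L_k$, this is Claim \ref{claim} with $\kappa_0=1$. Otherwise choose $\kappa_0\in K_k\setminus L_k$. By $(*)$, the map $1-f_0$ is invertible on $V_k$, hence also on $V_k/(W_3^{[k]}+W_4^{[k]})$, where the image of $\phi_k$ is non-zero. Thus $\bar Z\neq0$, and $|\bar Z|\geq q_k\geq|K_k:L_k|$ by $(*)$. The claim again gives the bound.

If $\kappa\in K_{m+1}$, then $(1-f)\phi=(1-f)\phi_{m+1}\in W_3+W_4$. Lemma \ref{lem:hol}(b) therefore gives $|K_{m+1}:L_{m+1}|\leq|S_{34}|$. The claim gives $|L_{m+1}:K_{m+2}|\leq\rho_{m+1}$, and Lemma \ref{lem:hol}(c) gives $|K_{m+2}|\leq|S_{123}||S_{124}|$. The product of all these bounds is (\ref{eq:goal}).
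\end{proof}

Combining Lemma \ref{lem:class} with Propositions \ref{prop:two} and \ref{prop:ing}, we obtain the following.

\begin{cor}\label{cor:pos}
Every group in $\Sc$ satisfies the Ingleton inequality, {\rm (D2)} and {\rm (D8)} stably.
\end{cor}

The bound on $|T:C_T(X)|$ cannot be dropped, as the violator found by Boston and Nan \cite{BN} shows.

\begin{exmp}\label{ex:A4}
Write $A_4\times A_4=\FF_4^2\rtimes T$ with $T=(\FF_4^*)^2$. With $u$ ranging over $\FF_4$ and $t$ over $\FF_4^*$, take
\[
G_1=\{(u,u)\}\rtimes\{(t,t)\},\qquad G_2=\{(u,u^2)\}\rtimes\{(t,t^2)\},\qquad G_3=T,
\]
and let $G_4$ be the conjugate of $T$ by the vector $(1,1)\in G_{12}$. Then $|G_{12}|=2$, the groups $G_{13},G_{14},G_{23},G_{24}$ have order $3$, and $G_{34},G_{123},G_{124}$ are trivial. The left side of (\ref{eq:ing}) is $162$ and the right side is $144$.
\end{exmp}

%
%
\section{Violations by Powers of Non-nilpotent Groups}
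\label{sec:viol}

\subsection{Reduction to Modules}
We first find a large supply of groups among the sections of powers of a non-nilpotent group.

\begin{lem}\label{lem:section}
Let $G$ be a finite non-nilpotent group. There are distinct primes $p,q$ such that, for every finite elementary abelian $p$-group $T$ and every finite $\FF_qT$-module $V$, the group $V\rtimes T$ is a section of a power of $G$.
\end{lem}

\begin{proof}
By Schmidt's theorem \cite[9.1.9]{Robinson}, a minimal non-nilpotent subgroup of $G$ has the form $R\rtimes P$, with $R$ a $q$-group and $P$ a cyclic $p$-group. By minimality, the subgroup of index $p$ in $P$ centralizes $R$. By coprimality, $P$ acts non-trivially on $R/\Phi(R)$. So $G$ has a section $\Gamma=X\rtimes C_p$, with $X$ a non-trivial irreducible $\FF_qC_p$-module.

Let $\zeta$ be a primitive $p$-th root of unity over $\FF_q$. Every non-trivial irreducible $\FF_qT$-module is $\FF_q(\zeta)$, with $T$ acting through a surjection onto $\langle\zeta\rangle$. In particular $\Gamma\cong\FF_q(\zeta)\rtimes\langle\zeta\rangle$. Write $V$ as a direct sum of irreducible modules $X_i$. Then $V\rtimes T$ embeds in $T\times\prod_i\big(X_i\rtimes T/C_T(X_i)\big)$. This is a product of copies of $C_p$, $C_q$ and $\Gamma$, so it embeds in a power of $\Gamma$.
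\end{proof}

Fix distinct primes $p,q$ and an elementary abelian $p$-group $E$ of order $n\geq2$. All our constructions use the group
\[
T=\{(t_a,t_b,t_c,t_d)\in E^4:\ t_at_bt_ct_d=1\}
\]
and its four subgroups $T_i=\{t_i=1\}$. Multiple subscripts always denote intersections. For distinct $i,j,k$ we have
\[
|T_i|=n^2,\quad|T_{ij}|=n,\quad T_{ijk}=1,\quad T=T_i\times T_{jk},\quad T_i=T_{ij}\times T_{ik}.
\]

Given an $\FF_qT$-module $V$, we take subgroups $G_i=W_i\rtimes T_i$ of $G=V\rtimes T$, where $W_i$ is a $T_i$-invariant subspace, together with some further subgroups of the same form. Then, as in Example \ref{ex:A4}, we replace the single subgroup $G_c$ by its conjugate
\[
\{(w+(1-t)\phi,\,t):w\in W_c,\ t\in T_c\}
\]
under a vector $\phi\in V$. For a set $\Ac$ of indices other than $c$, this gives
\begin{equation}\label{eq:conj}
|G_\Ac|=|W_\Ac||T_\Ac|,\qquad
|G_{c\Ac}|=|W_{c\Ac}|\cdot\big|\{t\in T_{c\Ac}:(1-t)\phi\in W_c+W_\Ac\}\big|.
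\end{equation}
In particular $|G_{c\Ac}|=|W_{c\Ac}||T_{c\Ac}|$ if $\phi\in W_c+W_\Ac$ or $T_{c\Ac}=1$. We shall arrange that conjugation raises the ratio by a factor $n$, while the subspaces lower it by a power of $q$ bounded independently of $n$.

The modules are built from the group algebra $U=\FF_q[T_c]$ and its subalgebras $U_i=\FF_q[T_{ci}]$, for $i\in\{a,b,d\}$. Let $U_i^0$ be the hyperplane of $U_i$ on which the coefficients of the non-identity elements sum to zero; it contains $1$. Put
\[
H_b=\bigoplus_{s\in T_{bc}}sU_d^0,\qquad H_d=\bigoplus_{s\in T_{cd}}sU_b^0.
\]

\begin{lem}\label{lem:H}
The subspace $H_b$ is $T_{bc}$-invariant, and
\[
U_b\subseteq H_b,\qquad H_b\cap U_d=U_d^0,\qquad H_b\cap U_a=\FF_q1.
\]
The same holds with $b$ and $d$ exchanged.
\end{lem}

\begin{proof}
The summands $sU_d^0$ are supported on the distinct cosets $sT_{cd}$, so only the last equality needs proof. Each such coset contains exactly one element of $T_{ac}$. For $s\neq1$ this element is not $s$, so it does not belong to $sU_d^0$.
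\end{proof}

For an $\FF_qT_c$-module $Q$, consider the coinduced module
\[
V=\{v:T\to Q\ \mid\ v(st)=s\,v(t)\text{ for }s\in T_c,\ t\in T\},\qquad(t'v)(t)=v(tt').
\]
Its subspace $W_c=\{v:v(1)=0\}$ is $T_c$-invariant. For $i\in\{a,b,d\}$ and a $T_{ci}$-invariant subspace $X\subseteq Q$, the subspace
\[
X^{(i)}=\{v\in V:v(T_i)\subseteq X\}
\]
is $T_i$-invariant.

\begin{lem}\label{lem:coind}
\begin{enumerate}
\item[(a)] For distinct $i,j\in\{a,b,d\}$, restriction to $T_{ij}$ identifies $V$ with $Q^n$. It identifies $W_c$, $X^{(i)}$ and $Y^{(j)}$ with $0\oplus Q^{n-1}$, $X^n$ and $Y^n$ respectively.
\item[(b)] Let $M$ be an $\FF_qT_d$-module and $\theta:M\to Q$ a $T_{cd}$-linear map. Then
\[
\tilde\theta(m)(sr)=s\,\theta(rm)\qquad(s\in T_c,\ r\in T_d)
\]
defines a $T_d$-linear map $\tilde\theta:M\to V$. For $i\in\{a,b\}$, we have $\tilde\theta(m)\in X^{(i)}$ if and only if $\theta(rm)\in X$ for all $r\in T_{di}$.
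\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $T=T_c\times T_{ij}$ and $T_i=T_{ci}\times T_{ij}$. In (b), the formula is well defined because $T=T_cT_d$ and $\theta$ commutes with $T_{cd}$. The last assertion follows from $T_i=T_{ci}\times T_{di}$.
\end{proof}

\subsection{Six Inequalities}
One configuration handles most of the list.

\begin{prop}\label{prop:six}
There is a group $G=V\rtimes T$ in which {\rm (D1)}, {\rm (D3)}, {\rm (D4)}, {\rm (D6)} and {\rm (D9)} attain the ratio $n/q^2$, and such that {\rm (D10)} attains this ratio in $G\times G$.
\end{prop}

\begin{proof}
Let $V$ be coinduced from $Q=U$. Let $M=U$, with $T_d$ acting through the projection $T=T_c\times T_{ab}\to T_c$. This projection maps $T_{di}$ onto $T_{ci}$ for $i\in\{a,b\}$. Let $\theta:U\to U$ erase the coefficients of the elements of $T_{cd}$. Put $T_{b'}=T_b$ and
\[
W_a=U_a^{(a)},\qquad W_b=U_b^{(b)},\qquad W_{b'}=H_b^{(b)},\qquad W_d=\tilde\theta(U),
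\]
with $W_c$ as above. Then $G_b\leq G_{b'}$. By Lemma \ref{lem:coind}(a), we can choose $\phi\in W_{ab}$ with $\phi(1)=1\in U$.

Each of the subspaces $X=0,U_a,U_b,H_b$ is the sum of its parts supported on the cosets of $T_{cd}$. By Lemma \ref{lem:coind}(b), the vector $\tilde\theta(m)$ lies in the corresponding $X^{(i)}$ exactly when erasing any one coset from $m$ leaves an element of $X$. Since $n\geq2$, this means $m\in X$. So $\tilde\theta$ is injective, and it maps
\[
U_a,\ U_b,\ H_b,\ U_d=\ker\theta\qquad\text{onto}\qquad W_{ad},\ W_{bd},\ W_{b'd},\ W_{cd}
\]
respectively. For $f\in T_{cd}$, evaluation at $1$ shows that $(1-f)\phi\in W_c+W_d$ only if $1-f\in\theta(U)$, that is, only if $f=1$. Hence $G_{cd}=W_{cd}$.

Lemmas \ref{lem:H} and \ref{lem:coind}(a), together with (\ref{eq:conj}), now give $G_{ab'}=G_{ab}$ and
\begin{gather*}
|G_a|=|G_b|=n^2q^{n^2},\qquad|G_{ac}|=|G_{bc}|=nq^{n^2-n},\\
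|G_{ab}|=|G_{ad}|=|G_{bd}|=nq^n,\qquad|G_{cd}|=q^n,\\
|G_{abc}|=|G_{b'cd}|=q^{n-1},\qquad|G_{abd}|=|G_{acd}|=|G_{bcd}|=q.
\end{gather*}
Choose $(G_1,\ldots,G_5)$ as follows.
\[
\begin{array}{ll}
\text{(D1)}: & (G_c,\ G_b,\ G_a,\ G_{b'd},\ G_d)\\
\text{(D3)}: & (G_c,\ G_a,\ G_d,\ G_b,\ G_{b'})\\
\text{(D4)}: & (G_c,\ G_a,\ G_d,\ G_{b'},\ G_b)\\
\text{(D9)}: & (G_a,\ G_b,\ G_{b'},\ G_c,\ G_d)\\
\text{(D10)}: & (G_a\times G,\ G_b\times G,\ G_c\times G,\ G_d\times G_c,\ \Delta G_{b'})
\end{array}
\]
The first three lines reflect the observation in \cite{DFZ} that (D3) and (D4) are substitution instances of (D1). Using $G_b\leq G_{b'}$ and $G_{ab'}=G_{ab}$, the table of Section \ref{sec:ten} gives the same ratio in all five cases, namely
\[
\frac{|G_{ab}||G_{ac}||G_{bc}||G_{ad}||G_{bd}||G_{b'cd}|}{|G_a||G_b||G_{cd}||G_{abc}||G_{abd}||G_{bcd}|}
=\frac{n^5q^{2n^2+2n-1}}{n^4q^{2n^2+2n+1}}=\frac{n}{q^2}.
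\]

For (D6), let $T_e=\{t\in T:t_at_d=1\}$ and $G_e=V\rtimes T_e$. The group $T_e$ contains $T_{ad}$ and $T_{bc}$, and meets $T_{ab}$ trivially. So $G_e$ contains $G_{ad}$, $G_{bc}$ and $G_{cd}$, while $|G_{abe}|=q^n$. The tuple $(G_c,G_a,G_d,G_e,G_b)$ has ratio
\[
\frac{|G_{ac}||G_{ab}||G_{bd}||G_{cd}||G_{bc}||G_{ad}|}{|G_a||G_b||G_{cd}||G_{abe}||G_{acd}||G_{bcd}|}=\frac{n}{q^2}.\qedhere
\]
\end{proof}

\subsection{The Fifth Inequality}
Let $J\subseteq U$ be the span of $T_c\setminus T_{ac}$, a $T_{ac}$-invariant subspace of dimension $\alpha=n^2-n$. Let $\psi\in J\cap U_b$ be the sum of the non-identity elements of $T_{bc}$. The vectors $f\psi$, for $f\in T_{cd}$, have disjoint supports, and the support of $f\psi$ meets $T_{ac}$ unless $f=1$. Hence
\begin{equation}\label{eq:psi}
\dim U_d\psi=n,\qquad U_d\psi\cap J=\FF_q\psi.
\end{equation}

\begin{prop}\label{prop:five}
There is a group $V\rtimes T$ in which {\rm (D5)} attains the ratio $n/q^3$.
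\end{prop}

\begin{proof}
Let $V=U\oplus U$. Extend the action of $T_c$ to $T$ by letting $T_{ab}$ act trivially on the first summand and $T_{ad}$ trivially on the second. Put
\[
W_c=\{(u,u):u\in U\},\quad W_a=J\oplus J,\quad W_b=U_b\oplus U,\quad W_d=0\oplus U_d\psi.
\]
Each $W_i$ is $T_i$-invariant. Take $\phi=(\psi,0)$ and
\[
(G_1,\ldots,G_5)=\big(G_c,\ G_a,\ G_b,\ G_d,\ (U\oplus0)\rtimes T\big).
\]
The vector $\phi$ lies in $G_{235}$, and $\phi=(\psi,\psi)-(0,\psi)\in W_c+W_d$. So the only term of (D5) affected by the conjugation is $|G_{145}|$. For $f\in T_{cd}$, we have $(1-f)\phi\in W_c$ only if $f=1$. Since $G_{45}\cap V=0$, formula (\ref{eq:conj}) gives $G_{145}=1$.

Using (\ref{eq:psi}), the terms on the left are
\begin{gather*}
|G_{12}|=nq^{\alpha},\qquad|G_{23}|=nq^{\alpha+n-1},\qquad|G_{34}|=nq^n,\qquad|G_{235}|=nq^{n-1},\\
|G_{14}|=|G_{135}|=|G_{245}|=|G_{345}|=n,
\end{gather*}
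with product $n^8q^{2\alpha+3n-2}$. The terms on the right are
\begin{gather*}
|G_2|=n^2q^{2\alpha},\qquad|G_4|=|G_{35}|=n^2q^n,\qquad|G_{13}|=nq^n,\qquad|G_{234}|=q,\\
|G_{145}|=|G_{1235}|=|G_{2345}|=1,
\end{gather*}
with product $n^7q^{2\alpha+3n+1}$.
\end{proof}

The same ingredients give a smaller violation of (D1).

\begin{exmp}
Let $I$ be the augmentation ideal of $U_d$. In $U\rtimes T_c$, take
\[
G_1=J\rtimes T_{ac},\qquad G_2=U_b\rtimes T_{bc},\qquad G_3=T_c,\qquad G_5=I\psi\rtimes T_{cd},
\]
and let $G_4$ be the conjugate of $T_c$ by $\psi$. Then $|G_{12}|=q^{n-1}$, the other six terms on the left of (D1) equal $n$, and $G_{15},G_{123},G_{124},G_{345}$ are trivial. The ratio is $n^6q^{n-1}/(n^5q^n)=n/q$. For $n=4$ and $q=3$, the subgroup $C_3\wr C_2^4$ of $S_3^{16}$ thus violates (D1) with ratio $4/3$.
\end{exmp}

\subsection{The Seventh Inequality}
Here we coinduce from a larger module.

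\begin{prop}\label{prop:seven}
There is a group $G=V\rtimes T$ such that {\rm (D7)} attains a ratio of at least $n/q^3$ in $G\times G$.
\end{prop}

\begin{proof}
Let $Q=U\otimes_{U_a}U$, with $T_c$ acting on the left factor, and let $\mu:Q\to U$ be multiplication. Since $T_c=T_{cd}\times T_{ac}$,
\begin{equation}\label{eq:Q}
Q=\bigoplus_{f\in T_{cd}}f\otimes U,\qquad U\otimes1=\bigoplus_{f\in T_{cd}}f\otimes U_a.
\end{equation}
Put
\[
Q_a=1\otimes U,\qquad Q_b=U_b\otimes1,\qquad Q_{b'}=\mu^{-1}(U_b),\qquad Q_{d'}=\mu^{-1}(H_d).
\]
Let $V$ be coinduced from $Q$, with $W_c$ as before. Put $T_{b'}=T_b$, $T_{d'}=T_d$ and
\[
W_a=Q_a^{(a)},\qquad W_b=Q_b^{(b)},\qquad W_{b'}=Q_{b'}^{(b)},\qquad W_{d'}=Q_{d'}^{(d)}.
\]
Choose $\phi\in W_{ab}$ with $\phi(1)=1\otimes1$.

It remains to define $W_d$. Let $h=\dim H_d$, and let $Y$ be a complement to $\FF_q1$ in $H_d$. By Lemma \ref{lem:H}, we have $Y\cap U_a=0$. Let $Y'$ consist of the elements of $U_b^0$ in which $1$ has coefficient zero. Then $M_a=1\otimes Y\subseteq Q_a$ and $M_b=Y'\otimes1\subseteq Q_b$ have dimensions $h-1$ and $n-2$.

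By (\ref{eq:Q}), the subspace $U_dM_a$ meets $U\otimes1$ trivially. Also $U_dM_b=U_dY'\otimes1$, where $U_dY'$ is supported outside $T_{cd}$. So the sum $M=U_dM_a\oplus U_dM_b$ is direct, and
\begin{equation}\label{eq:M}
M\cap(U_d\otimes1)=0,\qquad M\subseteq Q_{d'}.
\end{equation}
Extend the action of $T_{cd}$ on $M$ to $T_d$ by letting $T_{ad}$ act trivially on $U_dM_a$ and $T_{bd}$ trivially on $U_dM_b$. Let $\theta:M\to Q$ be the inclusion, and put $W_d=\tilde\theta(M)$. Then $\tilde\theta$ is injective, $W_{cd}=0$ and $W_d\subseteq W_{d'}$. Lemma \ref{lem:coind}(b) gives $\tilde\theta(M_a)\subseteq W_{ad}$ and $\tilde\theta(M_b)\subseteq W_{bd}$.

Now take
\[
(G_1,\ldots,G_5)=(G_c\times G,\ G_a\times G,\ G_{d'}\times G_d,\ G_{b'}\times G_b,\ \Delta G).
\]
Since $G_b\leq G_{b'}$ and $G_d\leq G_{d'}$, the ratio for (D7) simplifies to
\begin{equation}\label{eq:r7}
\frac{|G_{ac}||G_{b'c}|}{|G_c||G_{ab'}|}\cdot
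\frac{|G_{cd'}||G_{b'd'}|}{|G_{d'}||G_{b'cd'}|}\cdot
\frac{|G_{ab}||G_{bc}|}{|G_b||G_{abc}|}\cdot
\frac{|G_{ad}||G_{bd}|}{|G_{abd}||G_{cd}|}.
\end{equation}

We first compute the power of $p$ in (\ref{eq:r7}). For $f\in T_{cd}$, the value of $(1-f)\phi$ at $1$ is $(1-f)\otimes1$. It always lies in $Q_{d'}$, because $U_d\subseteq H_d$. By (\ref{eq:M}), it lies in $M$ only if $f=1$. So $|G_{cd'}|=n|W_{cd'}|$ and $G_{cd}=1$ by (\ref{eq:conj}). No other term is affected by the conjugation, since $\phi\in W_{ab}$ and $T_{b'cd'}=1$. The four fractions contribute $n^{-1}$, $1$, $1$ and $n^2$, with product $n$.

Next we compute the exponent of $q$ in each fraction, using Lemma \ref{lem:coind}(a) for the first three.
\begin{itemize}
\item The map $\mu$ sends $Q_a$ isomorphically onto $U$, so $Q=Q_a+Q_{b'}$. The first exponent is therefore $-\dim(Q_a\cap Q_{b'})=-n$.
\item The second is $\dim(Q_{b'}\cap Q_{d'})-\dim Q_{d'}=\dim(U_b\cap H_d)-h=n-1-h$.
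\item The third is $\dim(Q_a\cap Q_b)-\dim Q_b\geq1-n$.
\item The fourth is $\dim(W_{ad}+W_{bd})\geq\dim M_a+\dim M_b=h+n-3$.
\end{itemize}
Their sum is at least $-3$.
\end{proof}

\subsection{The Inequalities That Hold Stably}
We now let $n$ grow.

\begin{prop}\label{prop:eight}
Let $G$ be a finite non-nilpotent group and $C>1$. For all sufficiently large $k$, each of {\rm (D1)}, {\rm (D3)}, {\rm (D4)}, {\rm (D5)}, {\rm (D6)}, {\rm (D7)}, {\rm (D9)} and {\rm (D10)} is violated, with ratio greater than $C$, by some five subgroups of $G^k$.
\end{prop}

\begin{proof}
Take $p,q$ from Lemma \ref{lem:section}, and a power $n$ of $p$ with $n>Cq^3$. The groups in Propositions \ref{prop:six}, \ref{prop:five} and \ref{prop:seven}, and their squares, are sections of $G^k$ for all large $k$.
\end{proof}

\begin{cor}
Let $G$ be a finite group whose Sylow $p$-subgroups have class less than $p$, for every prime $p$. For each of the eight inequalities in Proposition \ref{prop:eight}, the group $G$ satisfies it stably if and only if $G$ is nilpotent.
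\end{cor}

\begin{proof}
One direction is Proposition \ref{prop:eight}. If $G$ is nilpotent, the ratio of a tuple in $G^k$ is the product of the ratios of its Sylow parts. By \cite[Theorem 2.9]{Paajanen}, the intersections of a family of subgroups in a $p$-group of class less than $p$ have the same indices as those of some family in an abelian group. So each of these ratios is at most $1$.
\end{proof}

This brings us to the question of the introduction.

\begin{prop}\label{prop:main}
Let $G$ be a finite group which has order $pq$ or $p^2q$, or whose Sylow subgroups are all cyclic. Among the ten DFZ inequalities, $G$ satisfies stably
\begin{enumerate}
\item all ten, if $G$ is abelian;
\item none, if $G\cong A_4$;
\item exactly {\rm (D2)} and {\rm (D8)}, in every other case.
\end{enumerate}
\end{prop}

\begin{proof}
Powers of an abelian group are abelian, which settles the first case. Otherwise $G$ is not nilpotent, since its Sylow subgroups are abelian. Proposition \ref{prop:eight} then excludes every inequality except (D2) and (D8). If $G\not\cong A_4$, these two hold stably by Lemma \ref{lem:class} and Corollary \ref{cor:pos}. If $G\cong A_4$, they do not, by Example \ref{ex:A4} and Proposition \ref{prop:two}.
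\end{proof}

\begin{rem}
We have not determined all finite groups that satisfy the Ingleton inequality stably. Nor do we know whether some nilpotent group satisfies one of the eight inequalities of Proposition \ref{prop:eight} stably, but not another.
\end{rem}

\begin{thebibliography}{10}

\bibitem{BN} N. Boston and T.-T. Nan, Violations of the Ingleton inequality and revising the four-atom conjecture, {\em Kybernetika} 56 (2020), 916--933.

\bibitem{CY} T. H. Chan and R. W. Yeung, On a relation between information inequalities and group theory, {\em IEEE Trans. Inform. Theory} 48 (2002), 1992--1995.

\bibitem{Craven} D. A. Craven, The Ingleton inequality holds for metacyclic groups and fails for supersoluble groups, arXiv:2505.22565.

\bibitem{DFZ} R. Dougherty, C. Freiling and K. Zeger, Linear rank inequalities on five or more variables, arXiv:0910.0284.

\bibitem{Ingleton} A. W. Ingleton, Representation of matroids, in {\em Combinatorial Mathematics and its Applications}, Academic Press, 1971, 149--167.

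\bibitem{MH} W. Mao and B. Hassibi, Violating the Ingleton inequality with finite groups, arXiv:0910.1335.

\bibitem{MTO} N. Markin, E. K. Thomas and F. Oggier, On group violations of inequalities in five subgroups, arXiv:1504.01359.

\bibitem{Paajanen} P. Paajanen, Finite $p$-groups, entropy vectors and the Ingleton inequality for nilpotent groups, arXiv:1308.2069.

\bibitem{Robinson} D. J. S. Robinson, {\em A Course in the Theory of Groups}, second edition, Springer, 1996.

\bibitem{TMO} E. K. Thomas, N. Markin and F. Oggier, On abelian group representability of finite groups, arXiv:1212.1298.

\end{thebibliography}

\end{document}
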